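# When Improper Learning Turns Proper: Softmax Policy Gradient with Perturbation-based Gradient Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

In improper reinforcement learning, a learner tunes a random mixture of $M$ base controllers in order to outperform each of them. The implementable algorithm of Zaki, Mohan, Gopalan and Mannor updates softmax weights using one-point perturbation estimates of the gradient. We ask whether it keeps the mixture that it finds.

With a constant learning rate it does not, on any finite MDP in which no base controller has identically zero return. In expectation, out of $T$ rounds, it mixes two controllers in $\Theta(\sqrt T)$ rounds, three in $\Theta(\log T)$ rounds and four in $O(1)$ rounds. The collapse onto single controllers persists for rates above a constant multiple of $1/\log t$. For non-summable rates of order $o(1/\log t)$ we prove almost sure convergence to a first-order optimal mixture, under a mild non-degeneracy condition. For two controllers and a unimodal objective we find the exact critical constant, and show that above it the algorithm can settle on the worst policy in its class.

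## 1 Introduction

A random mixture of controllers can do much better than any of its components. Zaki et al. [1] proposed to learn such a mixture by gradient ascent on softmax weights. Their theory for Markov decision processes (MDPs) assumes exact gradients. Their experiments use a second algorithm, SPGE, which perturbs the weights, runs rollouts, and takes a step of constant learning rate along the resulting estimate. They leave its analysis open.

Their plots show the weights reaching a good mixture and remaining near it. We ask how long this lasts: *how many controllers does SPGE actually mix in the long run?*

**Overview of the approach.** Near a single controller the softmax gradient vanishes, but the noise of the one-point estimate does not. The logits therefore perform a random walk that has appreciable drift only where the largest logits are nearly tied. This region is unbounded and is exactly where good mixtures lie. The noise depends on the state, and the walk need not be reversible. Our main tool is an explicit convex function that bounds the time spent in this region, with the correct dependence on both the horizon and the learning rate.

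**Our Contributions.**

1. We show that the expected total weight placed outside the leading controller in $T$ rounds is at most $e^{C_0/\eta_T}\sqrt T$, where $\eta_t$ is the learning rate (Theorem 5.1). With a constant rate, regret is thus linear whenever mixing helps at all.
2. For a constant rate, we determine how often two, three and four controllers are mixed. The orders $\sqrt T$, $\log T$ and $1$ do not depend on the MDP (Theorem 5.3).
3. We prove that SPGE converges if $\eta_t\log t\to0$ and $\sum_t\eta_t=\infty$, provided its mean dynamics have countably many rest points (Theorem 5.4). We need neither square-summability nor a lower bound on the weights.
4. For $M=2$ and a unimodal objective, we locate the transition exactly and identify the controller that survives (Theorem 5.5).

### 1.1 Related Work

The follow-up [2] to [1] analyzes actor-critic methods and again treats the perturbation-based algorithm by simulation. Tabular softmax policy gradient with exact gradients is studied in [3, 4]. For bandits with likelihood-ratio estimates, every constant learning rate gives almost sure convergence to the best arm [5]; see [6] for regret bounds. There the optimum is pure and the noise vanishes at pure policies. Neither holds here.

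The closest work in spirit is by Cauvin, Legacci and Mertikopoulos [7]. They show that noisy continuous-time regularized learning in games approaches pure strategies infinitely often and can converge only to pure profiles. Those statements do not bound the time spent mixing. Indeed, noisy mirror descent on a strongly convex objective can spend most of its time near an interior optimum [8]. We obtain sharp occupation counts for a discrete-time algorithm, however strongly the objective favors mixing.

Logarithmic schedules are familiar from simulated annealing [9, 10], where cooling must be slow. Fournier, Monmarché and Tardif [11] showed that slow cooling can instead cause escape to infinity for potentials growing like $\log\log|x|$. Our potential is bounded and has valleys extending to infinity. Diffusion at fixed temperature in asymptotically flat one-dimensional potentials is studied in [12].

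We borrow several standard devices: scale functions and Lamperti's radial Lyapunov functions (see [13]), Hopf's exponential barrier, and the ODE method [14]. The use of the logit sum to exclude suboptimal limits comes from [3].

## 2 Motivating Example

Take two actions, and let controller $K_m$ always play action $m$. The only reward arrives at the second step. It equals

- $1$ if the first two actions differ;
- $\frac12$ if both are action 1;
- $\frac12-\nu\pm\frac14$ if both are action 2, with the sign set by a fair coin in the first transition.

Here $\nu>0$ is small. With discount factor $\gamma$, the mixture that chooses $K_1$ with probability $p$ has value
$$V(p)=\gamma\left[2p(1-p)+\tfrac12p^2+(\tfrac12-\nu)(1-p)^2\right].$$
This is strictly concave, with its maximum near $p=\frac12$ and its minimum at $K_2$.

Run SPGE with one rollout per perturbation, a small perturbation radius, and $\eta_t\sim\beta/\log t$. Appendix E shows that there is a critical value $\beta^*$. If $\beta<\beta^*$, almost all rounds are spent at a nearly optimal mixture. If $\beta>\beta^*$, almost all rounds are spent at $K_2$, the worst policy in the class.

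## 3 Problem Statement and Notation

Fix a finite MDP with rewards in $[-1,1]$, discount factor $\gamma$ and initial distribution $\mu$. Fix controllers $K_1,\dots,K_M$ with $M\ge2$. Let $\mathcal P$ be the simplex on $[M]$, with vertices $e_m$. A mixture $\pi\in\mathcal P$ draws a controller from $\pi$ independently at each step. Its value is $V(\pi)$. A *rollout* returns $\sum_{j=0}^L\gamma^jr_j$, where $L\geq1$, and has mean $V_L(\pi)$.

**Assumption 1.** Under each base controller, a rollout has nonzero return with positive probability.

This assumption is in force throughout.

**Measuring impropriety.** A *leader* of $\pi$ is a controller of largest weight. For the iterates $\pi_t$, put
$$q_t=1-\max_m\pi_t(m),\qquad N_k(T,\delta)=\mathbb E\,\#\{t\le T:\ \pi_t(m)\ge\delta\text{ for at least }k\text{ controllers }m\}.$$

**Conventions.** The norm $|\cdot|$ is Euclidean, and $\bar\theta_S$ is the average of the coordinates of $\theta$ in $S$. The *drift* of a function $f$ at $\theta$ is $\mathbb E[f(\theta_{t+1})-f(\theta_t)\mid\theta_t=\theta]$. Positive constants $c,C$ may change from line to line. They may depend on the MDP, the controllers and the estimator, but not on time. They depend on the learning rate only where stated.

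## 4 Improper Learning using Estimated Gradients

The following is Algorithms 3 and 4 of [1], allowing a deterministic nonincreasing rate $\eta_t\in(0,1]$.

> **SPGE.** Fix $\alpha\in(0,1)$ and integers $n,n'\ge1$. Set $\theta_1=0$. In round $t$:
>
> 1. Act with a controller $m_t\sim\pi_t=\operatorname{softmax}(\theta_t)$.
> 2. Draw $u_1,\dots,u_n$ independently and uniformly from the unit sphere of $\mathbb R^M$.
> 3. Let $\hat V_i$ be the average of $n'$ fresh rollouts of $\operatorname{softmax}(\theta_t+\alpha u_i)$.
> 4. Set $\xi_t=\frac{M}{\alpha n}\sum_i\hat V_iu_i$ and $\theta_{t+1}=\theta_t+\eta_t\xi_t$.

For $y\in\mathbb R^M$, let $\pi^y\in\mathcal P$ be given by $\pi^y(m)\propto\pi(m)e^{y(m)}$. SPGE ascends the smoothed objective
$$w(\pi)=\mathbb E\,V_L(\pi^{\alpha v}),\qquad v\text{ uniform in the unit ball},$$
which is $C^\infty$ near $\mathcal P$. Let $A_m(\pi)$ be the derivative of $w$ at $\pi$ in the direction $e_m-\pi$, and put $b_m(\pi)=\pi(m)A_m(\pi)$. Then $b$ is the gradient of $w\circ\operatorname{softmax}$.

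**Lemma 4.1 (The estimator).** *The conditional law of $\xi_t$ depends only on $\pi=\pi_t$ and is defined for every $\pi\in\mathcal P$. There are $B,G\ge1$ and $\kappa\in(0,1]$ such that:*

- **(P1)** *$|\xi|\le B$, $\mathbb E\xi=b$, $\sum_mb_m=0$ and $|b_m|\le G\pi(m)$.*
- **(P2)** *$\mathbb E(y\cdot\xi)_+\ge\kappa|y|$ for all $y$. In particular, $\operatorname{Cov}\xi\succeq\kappa^2I$.*
- **(P3)** *The law of $\xi$ is Lipschitz in $\pi$ in total variation. At each vertex, $\mathbb E\xi\xi^\top$ is a multiple of $I$.*

The proof is in Appendix A.

## 5 Theoretical Results

### 5.1 Collapse With Slowly Decaying Rates

**Theorem 5.1 (Improper learning turns proper).** *There is a constant $C_0$, independent of the schedule, such that for all $T$,*
$$\mathbb E\sum_{t\le T}q_t\le e^{C_0/\eta_T}\sqrt T .$$
*If $\liminf_t\eta_t\log t>2C_0$, and in particular if $\eta_t$ is constant, then almost surely*
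$$\frac1T\sum_{t\le T}q_t\to0,\qquad \limsup_{T\to\infty}\frac1T\sum_{t\le T}V(\pi_t)\le\max_mV(e_m).$$

The theorem follows from a bound that is uniform in the starting point.

**Lemma 5.2 (Occupation bound).** *If $\eta_t\ge\eta$ for $s\le t<s+N$, then*
$$\mathbb E\Big[\sum_{t=s}^{s+N-1}\sqrt{q_t}\ \Big|\ \theta_s\Big]\le e^{C_0/\eta}\sqrt N .$$

*Proof sketch.* The average logit of a set $S$ has almost no drift if $S$ carries almost all the weight. The convex function $\max_S[\bar\theta_S+a(|S|-1)]$ selects such a set, and the noise pushes it upward at its kinks. We integrate over $a$, with a weight chosen so that the gain at the kinks exceeds every loss from the drift. The integral gains at least $\eta\sqrt{q_t}$ per round, yet grows only like $\sqrt N$. See Appendix B. ∎

**Note 1.** The lemma uses only (P1) and (P2), conditionally on the past. It therefore holds even if the vector $b$ is chosen adaptively, subject to (P1), with the aim of preserving a mixture.

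### 5.2 How Many Controllers Are Mixed

**Theorem 5.3 (Occupation counts).** *Let $\eta_t\equiv\eta$. For every sufficiently small $\delta>0$, as $T\to\infty$,*
$$N_2(T,\delta)=\Theta(\sqrt T),\qquad N_3(T,\delta)=\Theta(\log T)\ \text{ if }M\ge3,\qquad N_4(T,\delta)=O(1).$$
*The constants may depend on $\eta$ and $\delta$. The expected number of rounds $t\le T$ with $m_{t+1}\ne m_t$ is $\Theta(\sqrt T)$. If $M\ge4$, the fourth largest weight of $\pi_t$ tends to zero almost surely.*

*Proof sketch.* Mixing $k$ controllers requires $k-1$ logit differences to be small. The three orders are Pólya's counts of returns of a random walk in dimensions one, two and three. Over long blocks of time, Lemma 5.2 makes the drift and the anisotropy of the noise negligible for permutation-invariant test functions. See Appendix C. ∎

### 5.3 Convergence With Faster Decay

Let $\mathcal Z=\{\pi\in\mathcal P:b(\pi)=0\}$. This set consists of the critical points of $w$ on all the open faces of $\mathcal P$, including every vertex. Convergence to $\mathcal Z$ alone would therefore not exclude collapse.

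**Theorem 5.4 (Convergence of SPGE).** *Suppose $\eta_t\log t\to0$ and $\sum_t\eta_t=\infty$. Then almost surely:*

1. *$\operatorname{dist}(\pi_t,\mathcal Z)\to0$, and $\liminf_tA_m(\pi_t)\le0$ for every $m$.*
2. *If $\mathcal Z$ is countable, $\pi_t$ converges to a mixture $\pi_\infty$ with $A_m(\pi_\infty)\le0$ for every $m$.*
3. *If, in addition, $\mu$ has full support and the advantage assumption of [1] holds for a maximizer $\pi^*$ of $V$, then*
$$V(\pi^*)-V(\pi_\infty)\le C_\gamma\big\|d^{\pi^*}_\mu/\mu\big\|_\infty(\alpha+L\gamma^L).$$

Here $d_\mu^\pi$ is the discounted state visitation measure, and $C_\gamma$ depends only on $\gamma$. The advantage assumption [1, Assumption 2] says that $\sum_m\pi^*(m)\tilde A^\pi(s,m)\ge0$ for all states $s$ and mixtures $\pi$, where $\tilde A^\pi(s,m)$ is the advantage of using $K_m$ once in state $s$.

**Note 2.** The set $\mathcal Z$ is countable whenever the critical points of $w$ on each open face are isolated, for instance when they are non-degenerate.

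*Proof sketch.* The ODE method gives convergence to $\mathcal Z$. Suppose a discarded controller keeps a positive advantage. Since $\sum_m b_m=0$, the drift alone can widen its gap to the leader only by a bounded factor. If $\sum\eta_t^2<\infty$, the noise is too weak to make this gap diverge. If $\sum\eta_t^2=\infty$, the noise eventually closes it. See Appendix D. ∎

### 5.4 The Exact Threshold for Two Controllers

Let $M=2$, and write $p=\pi(1)$, $x=\theta(1)-\theta(2)$ and $\zeta=\xi(1)-\xi(2)$. Assume that $w'>0$ on $(0,p^\circ)$ and $w'<0$ on $(p^\circ,1)$ for some $p^\circ\in(0,1)$. Let $x^\circ$ be the corresponding value of $x$.

Define $\lambda(x)$ as the unique solution of
$$\mathbb E_x\int_0^\zeta e^{\lambda s}\,ds=0 .$$
For $x\ne x^\circ$, this is the nonzero root of $\mathbb E_xe^{\lambda\zeta}=1$. The *barriers* between $p^\circ$ and the two controllers are
$$H_1=\int_{x^\circ}^\infty|\lambda(x)|\,dx,\qquad H_2=\int_{-\infty}^{x^\circ}|\lambda(x)|\,dx .$$
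Both are positive and finite.

**Theorem 5.5 (Critical constant).** *Suppose $\eta_t\log t\to\beta\in(0,\infty)$, and put $\beta^*=2\min(H_1,H_2)$. Then almost surely:*

1. *If $\beta<\beta^*$, then $\frac1T\sum_{t\le T}|\pi_t(1)-p^\circ|\to0$.*
2. *If $\beta>\beta^*$, then $\frac1T\sum_{t\le T}q_t\to0$. If moreover $H_m<H_{3-m}$, then $\frac1T\sum_{t\le T}\pi_t(m)\to1$.*

The proof is in Appendix E.

**Note 3.** For small $\alpha$, a barrier is approximately $n\alpha^2\int|V_L'(p)|/\mathbb E_p[\hat V^2]\,dp$, taken over the relevant side of $p^\circ$. Noisier returns lower the barrier. This is why the worse controller survives in Section 2.

**Note 4.** By part 1, the factor $e^{C_0/\eta_T}$ in Theorem 5.1 cannot be replaced by $e^{o(1/\eta_T)}$. The bound becomes informative only after a time exponential in $1/\eta$. It does not contradict the simulations in [1], which use $\eta=10^{-4}$.

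## 6 Conclusion and Discussion

With a constant learning rate, SPGE is asymptotically a proper learner. The order $1/\log t$ separates this behavior from convergence, so a very mild decay of the rate is enough to retain a mixture.

For $M\ge3$ we have found the order of the threshold but not its constant. It would be interesting to know whether controllers are discarded one at a time as $\beta$ increases. We also do not know whether $\max_mA_m(\pi_t)\to0$ without the countability hypothesis of Theorem 5.4. Likelihood-ratio estimators violate (P2) and are not covered.

## Appendix A. Properties of the Estimator

**Proof of Lemma 4.1.** The rollouts use the mixtures $\pi^{\alpha u_i}$, which are defined on all of $\mathcal P$.

*(P1).* Returns are bounded, and so are the $A_m$. For $u$ uniform on the sphere and $v$ uniform in the ball, [15] gives
$$\tfrac M\alpha\,\mathbb E[f(\theta+\alpha u)u]=\nabla_\theta\,\mathbb Ef(\theta+\alpha v).$$
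Hence $\mathbb E\xi=b$, and this extends to the boundary by the continuity in (P3). Also $\sum_m\pi(m)(e_m-\pi)=0$, so $\sum_mb_m=0$.

*(P2).* Let $m$ be a leader, and let $z\ne0$ be a return that has positive probability under $K_m$. We have $\pi^{\alpha u}(m)\ge e^{-2}/M$. So, conditionally on any $u_1,\dots,u_n$, with probability at least $c$ all rollouts use only $K_m$ and return $z$. On that event $\xi=\frac{Mz}{\alpha n}\sum_iu_i$. The vector $\sum_iu_i$ is rotation invariant and not identically zero, which gives the first claim. Applying it to $\pm y$ gives $\mathbb E|y\cdot\xi-a|\ge\kappa|y|$ for every real $a$, and hence the covariance bound.

*(P3).* The maps $\pi\mapsto\pi^{\alpha u}$ are uniformly Lipschitz. Coupling the $nn'(L+1)$ controller draws gives the total variation bound. At a vertex the returns are independent of the $u_i$, so $\xi$ is rotation invariant. ∎

**Growth of the logits.** Put $g_m=\max\theta-\theta(m)$. Then $\pi(m)\le e^{-g_m}$, and $\pi(m)\le q$ whenever $g_m>0$. Since $ge^{-g/2}\le1$,
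$$\sum_m\pi(m)g_m\le M\sqrt q,\qquad|\theta\cdot b|=\Big|\sum_mb_mg_m\Big|\le GM\sqrt q. \tag{1}$$
The drift of $|\theta|^2$ is therefore bounded, and
$$\mathbb E|\theta_t|^2\le Ct. \tag{2}$$

The function $\ell\log\sum_me^{\theta(m)/\ell}$ lies between $\max\theta$ and $\max\theta+\ell\log M$. Its Hessian has norm at most $1/\ell$. Its $m$th partial derivative differs from the leader's by at most $g_m/\ell$. By (P1) and (1), its drift is at most $(GM+B^2)/\ell$. Taking $\ell=\sqrt N$ gives
$$\mathbb E[\max\theta_{s+N}\mid\theta_s]-\max\theta_s\le C\sqrt N. \tag{3}$$

## Appendix B. Proofs of Lemma 5.2 and Theorem 5.1

For $a\ge0$, define
$$F_a(\theta)=\max_{\emptyset\ne S\subseteq[M]}\big[\bar\theta_S+a(|S|-1)\big].$$
Put
$$J=\frac{4eM^3(GM^2+M)}{\kappa^2\eta},\qquad \Gamma(a)=e^{J(1-e^{-a})},\qquad F=\int_0^\infty F_a\,\Gamma'(a)\,da .$$
Note that $\Gamma'=Je^{-a}\Gamma$ and $1\le\Gamma\le e^J$.

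**Claim.** *If $\eta_t\ge\eta$, the drift of $F$ is at least $\eta_t\sqrt{q_t}$.*

Fix $\theta$, and label the coordinates in decreasing order. Some initial segment $\{1,\dots,k\}$ attains the maximum in $F_a(\theta)$. Let $S(a)$ be the longest one.

Call an initial segment $S\ne[M]$ *active* if it attains the maximum for some $a\ge0$, and let $a_S$ be the largest such $a$. This is finite, because $[M]$ has the strictly largest slope in $a$. The segment $\{1\}$ is active, since it attains the maximum at $a=0$. Put
$$Q=\max_{S\text{ active}}e^{-a_S}\Gamma(a_S).$$

*Step 1: active sets carry most of the weight.* Let $S$ be active and $j\notin S$. Comparing $S$ with $S\cup\{j\}$ at $a=a_S$ gives
$$\frac{\theta(j)-\bar\theta_S}{|S|+1}+a_S\le0 .$$
Thus $g_j\ge2a_S$, and $\pi(S^c)\le Me^{-2a_S}$. Taking $S=\{1\}$ gives $\sqrt q\le MQ$. By (P1), we also have $|\bar b_S|\le GMe^{-a_S}$ and $\bar b_{[M]}=0$.

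*Step 2: the linear term.* Define
$$I_a=F_a(\theta+\eta_t\xi)-F_a(\theta)-\eta_t\bar\xi_{S(a)} .$$
Testing the first maximum with $S(a)$ shows that $I_a\ge0$. The drift of $F$ equals
$$\eta_t\int_0^\infty\bar b_{S(a)}\Gamma'(a)\,da+\int_0^\infty\mathbb E[I_a]\,\Gamma'(a)\,da. \tag{4}$$
For active $S$, the set $\{a:S(a)=S\}$ lies in $[0,a_S]$. So the first term of (4) is at least
$$-\eta_tGM\sum_{S\text{ active}}e^{-a_S}\Gamma(a_S)\ge-\eta_tGM^2Q .$$

*Step 3: the gain at a kink.* Let $S$ attain $Q$. Put $h=\kappa\eta_t/(2M^2)\le1$, and take $a\in(a_S,a_S+h]$. Then $S(a)\ne S$, and
$$F_a(\theta+\eta_t\xi)\ge F_{a_S}(\theta)+\eta_t\bar\xi_S\ge F_a(\theta)-Mh+\eta_t\bar\xi_S .$$
Together with $I_a\ge0$, this gives
$$I_a\ge\eta_t(\bar\xi_S-\bar\xi_{S(a)})_+-Mh .$$
The linear form $\xi\mapsto\bar\xi_S-\bar\xi_{S(a)}$ has norm at least $1/M$. By (P2), $\mathbb EI_a\ge\kappa\eta_t/(2M)$. On this interval we also have $\Gamma'(a)\ge JQ/e$. The second term of (4) is therefore at least
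$$\frac{\kappa^2\eta_t^2JQ}{4eM^3}\ge\eta_t(GM^2+M)Q .$$
The total drift is at least $\eta_tMQ\ge\eta_t\sqrt q$, which proves the Claim.

Since $\max\theta\le F_a(\theta)\le\max\theta+Ma$, we have
$$0\le F(\theta)-(e^J-1)\max\theta\le MJe^J .$$
Summing the Claim over $t$ and using (3),
$$\eta\,\mathbb E\Big[\sum_{t=s}^{s+N-1}\sqrt{q_t}\ \Big|\ \theta_s\Big]\le e^J(C\sqrt N+MJ).$$
As $J$ is a constant multiple of $1/\eta$ and $\eta\le1$, Lemma 5.2 follows.

The first assertion of Theorem 5.1 follows from $q\le\sqrt q$. Under the condition on the rate, it gives $\mathbb E\frac1T\sum_{t\le T}q_t=O(T^{-\epsilon})$ for some $\epsilon>0$. This is summable along $T=2^j$, which gives almost sure convergence along that sequence. Monotonicity of the sums extends it to all $T$. Finally, $V$ is Lipschitz on $\mathcal P$, so $V(\pi_t)\le\max_mV(e_m)+Cq_t$. ∎

## Appendix C. Proof of Theorem 5.3

In this appendix constants may depend on $\eta$. By the strong Markov property, Lemma 5.2 also applies from stopping times.

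### C.1 Two controllers

Let $X=|\theta-\bar\theta_{[M]}\mathbf 1|^2$. By (1) and (P2), its drift lies between $\eta^2\kappa^2-C\sqrt q$ and $C$. Lemma 5.2 then gives $\mathbb EX_{T+1}\ge cT$ for large $T$. The drift of $X^2$ is at most $C(X+1)$, so $\mathbb EX_{T+1}^2\le CT^2$. By Hölder's inequality,
$$\mathbb E\sqrt{X_{T+1}}\ge\frac{(\mathbb EX_{T+1})^{3/2}}{(\mathbb EX_{T+1}^2)^{1/2}}\ge c\sqrt T .$$

Next let $\Psi=\log\sum_me^{\theta(m)}-\bar\theta_{[M]}$. Then $\Psi\ge\max\theta-\bar\theta_{[M]}\ge\sqrt X/(2M)$. By (P1), $b\cdot\nabla\Psi=b\cdot\pi\le Gq$. Within distance $B$ of $\theta$, the Hessian of $\Psi$ is positive semidefinite with trace at most $2e^{2B}q$. So the drift of $\Psi$ is at most $Cq$, and
$$\mathbb E\sum_{t\le T}q_t\ge c\sqrt T\quad\text{for large }T. \tag{5}$$

If two weights are at least $\delta$, then $q\ge\delta$. Otherwise $q\le\sqrt{M\delta}\sqrt q$. Thus Lemma 5.2 and (5) give
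$$(c-C\sqrt\delta)\sqrt T\le N_2(T,\delta)\le C\sqrt T/\delta .$$
Given $\pi_t$ and $\pi_{t+1}$, the probability that $m_{t+1}\ne m_t$ lies between $q_t$ and $(1+e^{2B})q_t$. This gives the number of switches.

### C.2 Upper bounds for three and four controllers

Fix $k\in\{3,4\}$ with $k\le M$, and let $R\ge16B$ be chosen below. For $|S|=k$, put
$$D_S^2=\sum_{m\in S}(\theta(m)-\bar\theta_S)^2,\qquad\rho_S=\sqrt{R^2+D_S^2},\qquad\rho=\min_S\rho_S .$$
The function $\rho$ is 1-Lipschitz. Let $f=\sum_{|S|=k}\psi(\rho_S)$, where

- for $k=3$, we take $\psi(r)=\log r+r^{-1/4}$ and $a=0$;
- for $k=4$, we take $\psi(r)=-r^{-1/2}$ and $a=\frac12$.

The quantity $D_S$ is the norm of an orthogonal projection of rank $k-1$. Hence the Laplacian of $\psi(\rho_S)$ is a convex combination of $\psi''+(k-2)\psi'/r$ and $(k-1)\psi'/r$ at $r=\rho_S$, with weights $D_S^2/\rho_S^2$ and $R^2/\rho_S^2$. Both expressions are at least $r^{-a-9/4}/16$. Therefore, uniformly in $R$,
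$$\Delta f\ge\tfrac1{16}\rho^{-a-9/4},\qquad|\nabla^jf|\le C\rho^{-a-j}\quad(j=1,2,3). \tag{6}$$

*One step.* Let $i$ be a leader. We claim that
$$|\partial_mf-\partial_if|\le Cg_m\rho^{-a-2}.$$
If $g_m>\rho/2$, use the bound on $\nabla f$. Otherwise replace $\theta(i)$ and $\theta(m)$ by their average. The two derivatives agree at the new point, because $f$ is symmetric. The Hessian bound along the connecting segment proves the claim.

By (P1) and (1), it follows that $|b\cdot\nabla f|\le C\sqrt q\,\rho^{-a-2}$. By (P2) and (P3), $\mathbb E\xi\xi^\top=\sigma_i^2I+O(q)$ with $\sigma_i\ge\kappa$. Taylor's theorem and (6) now show that the drift of $f$ is at least
$$\rho^{-a-2}\big(c\rho^{-1/4}-C\sqrt q-C\rho^{-1}\big), \tag{7}$$
with constants independent of $R$.

*Blocks.* Divide time into consecutive blocks. A block that starts with $\rho=\rho_0$ has length $N=\lfloor\rho_0/(2B)\rfloor$. Throughout the block, $\rho\in[\rho_0/2,3\rho_0/2]$. By (7) and Lemma 5.2, the conditional expected increase of $f$ over the block is at least
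$$N\rho_0^{-a-2}\big(c\rho_0^{-1/4}-C\rho_0^{-1/2}\big).$$
Fix $R$ so large that this is at least $\frac c2N\rho_0^{-a-9/4}$.

Sum over the blocks that start by time $T$. The last one ends by time $CT$, and $|\theta_t|\le Bt$. At its end, $f\le C\log T$ if $k=3$, and $f\le0$ if $k=4$. Hence, for $T\ge2$,
$$\mathbb E\sum_{t\le T}\rho(\theta_t)^{-a-9/4}\le\begin{cases}C\log T,&k=3,\\ C,&k=4.\end{cases} \tag{8}$$

If $k$ weights are at least $\delta$, then $\rho\le R+2\log(1/\delta)$. So (8) gives both upper bounds, for every $\delta>0$. In particular, for every $\delta$, the fourth largest weight almost surely exceeds $\delta$ only finitely often.

### C.3 Lower bound for three controllers

Let $D(\theta)=D_S(\theta)$, where $S$ indexes the three largest coordinates. Sorting is 1-Lipschitz, and so is $D$. Put $h(r)=\log r-r^{-1/4}$ for $r\ge1$, and $h(r)=-1$ for $r\le1$. This function is nondecreasing and Lipschitz.

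Suppose $D(\theta)\ge8B$. Every coordinate outside $S$ lies at least $D/4\ge2B$ below $\bar\theta_S$. At the next iterate $\theta'$, these coordinates are therefore still at most $\bar\theta'_S$. Replacing the $S$-coordinates of $\theta'$ by their average gives a point where $D=0$. By the Lipschitz property, $D(\theta')\le D_S(\theta')$. So the drift of $h(D)$ is at most that of $h(D_S)$ with $S$ held fixed.

The Laplacian of $h(D_S)$ is $-D^{-9/4}/16$. Its derivative along $b$ is
$$\frac{h'(D)}D\sum_{m\in S}b_m(\bar g_S-g_m)=-\frac{h'(D)}D\Big[\sum_{m\in S}b_mg_m+\bar g_S\sum_{j\notin S}b_j\Big].$$
Since $\bar g_S\le g_j$ for $j\notin S$, this is $O(\sqrt q/D^2)$ by (1). As in (7), the drift of $h(D)$ is at most
$$D^{-2}\big(-cD^{-1/4}+C\sqrt q+CD^{-1}\big).$$

Now use blocks of length $\lfloor D/(2B)\rfloor$ when $D\ge R'$, and of length one when $D<R'$. For a large constant $R'\ge16B$, Lemma 5.2 shows that $h(D)$ does not increase in expectation over a long block. A short block increases it by at most $C$. So, if $\tau$ is the end of the block containing a fixed time $T'\le T$,
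$$\mathbb E\,h(D(\theta_\tau))\le C\,\mathbb E\,\#\{t\le T:D(\theta_t)<R'\}. \tag{9}$$

We have $\rho\le R+D$. By (8), the expected number of $t\le T$ with $D(\theta_t)<T^{1/4}$ is $O(T^{9/16}\log T)$. For large $T$ we can thus choose $T'$ such that $D(\theta_{T'})\ge T^{1/4}$ with probability at least $\frac12$. On that event the block is long, and $D(\theta_\tau)\ge T^{1/4}/3$. The left side of (9) is therefore at least $\frac18\log T-C$.

Finally, $D<R'$ implies that three weights are at least $e^{-2R'}/M$. ∎

## Appendix D. Proof of Theorem 5.4

### D.1 The limit set

We use the following result [14, Propositions 4.1, 4.4, 5.3 and 6.4, Remark 4.5, Theorem 5.7].

> Let $y_{t+1}=y_t+\eta_t(X(y_t)+U_t+o(1))$ remain in a compact set invariant under the smooth vector field $X$, where the $U_t$ are bounded martingale differences. Suppose $\sum\eta_t=\infty$ and $\sum e^{-c/\eta_t}<\infty$ for every $c>0$. Suppose a continuous function increases strictly along nonconstant orbits, and its set of values on the zeros of $X$ has empty interior. Then almost surely the limit set of $(y_t)$ is connected and consists of zeros of $X$.

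By Taylor's theorem, $\pi_t$ has this form, with $X(\pi)=(\operatorname{diag}\pi-\pi\pi^\top)b(\pi)$. The flow of $X$ preserves each face, and $w$ increases along it at rate $|b|^2$. So the zero set of $X$ is $\mathcal Z$. By Sard's theorem on each face, $w(\mathcal Z)$ is a null set.

Hence $\operatorname{dist}(\pi_t,\mathcal Z)\to0$. If $\mathcal Z$ is countable, the connected limit set is a single point.

### D.2 No controller keeps a positive advantage

If $\liminf_tA_m(\pi_t)>0$, then $\pi_t(m)\to0$ by D.1. It therefore suffices to show, for fixed $m$, $\delta>0$ and $t_0$, that the event
$$\mathcal E=\{\pi_t(m)\to0\}\cap\{A_m(\pi_t)\ge\delta\text{ and }\pi_t(m)<1/M\text{ for all }t\ge t_0\}$$
has probability zero.

Choose $J>0$ with $MGe^{-J}\le\delta$. For $j\ne m$, put $x_j=\theta(j)-\theta(m)+J$ and $d_j=b_j-b_m$. Suppose $A_m\ge\delta$. Then $x_j\le0$ implies $|b_j|\le b_m/M$. This has two consequences.

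- **(a)** If $x_j\le0$, then $d_j\le0$.
- **(b)** If $S\subseteq[M]\setminus\{m\}$ contains every $j$ with $x_j>0$, then
$$\sum_{j\in S}d_j=-(|S|+1)b_m-\sum_{j\notin S\cup\{m\}}b_j\le0 .$$

Fix $s\ge t_0$, and write $x(t)=x(s)+\sum_{u=s}^{t-1}\eta_ud(u)+Y(t)$. Here $Y$ is a martingale in $\mathbb R^{M-1}$.

**Pathwise bound.** *Let $R\ge\max\{G,\max_jx_j(s)\}$. If $A_m\ge\delta$ and $\max_jY_j\le R$ throughout $[s,t]$, then*
$$x_j(t)\le4MR+Y_j(t)\quad\text{for all }j\neq m. \tag{10}$$

To prove this, put $z_j=x_j-Y_j+R\ge x_j$. Its increments are $\eta_ud_j(u)$, and $z_j(s)\le2R$. By (a), once $z_j\le0$ it stays so. By (b), the sum of the increments of the positive $z_j$ is at most zero. Thus $\sum_j(z_j)_+$ can increase only when a coordinate overshoots zero. This happens at most once per coordinate and contributes at most $2G$. So $\sum_j(z_j)_+\le4MR$, which gives (10).

*Case 1: $\sum\eta_t^2<\infty$.* The martingale $Y$ is almost surely bounded. On $\mathcal E$, apply (10) with a large, path-dependent $R$. All the $x_j$ are then bounded above, which contradicts $\pi_t(m)\to0$.

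*Case 2: $\sum\eta_t^2=\infty$.* Let $y_0=-(4M+1)\mathbf 1$. Choose $Q(y)=(y-y_0)^\top P(y-y_0)$, with $P\succ0$, such that
$$Q(0)<1,\qquad\{Q\le1\}\subset(-\infty,1)^{M-1}.$$
A thin ellipsoid around the segment from $2y_0$ to $0$ achieves this. Choose $\epsilon\in(0,Q(0))$ with $\{Q\le\epsilon\}\subset(-\infty,-4M)^{M-1}$.

The increments of $Y$ are $O(\eta_t)$. Their conditional covariance is $\eta_t^2\Sigma_t$, with $\kappa^2I\preceq\Sigma_t\preceq CI$. For $\phi=e^{-\omega Q}$ and a large fixed $\omega$,
$$\operatorname{tr}(\Sigma_t\nabla^2\phi)=\phi\,\big(\omega^2\nabla Q^\top\Sigma_t\nabla Q-2\omega\operatorname{tr}\Sigma_tP\big)\ge c\quad\text{on }\{\epsilon\le Q\le1\}.$$
So, for all large $R$, the process $\phi(Y(t)/R)$ has drift at least $c\eta_t^2/R^2$ until $Y/R$ leaves $\{\epsilon<Q<1\}$. Since $\phi$ is bounded, it leaves almost surely. By optional stopping, it leaves into $\{Q\le\epsilon\}$ with probability at least
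$$p_0=e^{-\omega Q(0)}-e^{-\omega}>0 .$$
This bound does not depend on $s$ or $R$.

Choose $R$, as a function of $\theta_s$, large enough for both this estimate and (10). If the inner exit and $\mathcal E$ both occurred, (10) would give $x_j\le0$ for all $j$ at the exit time. Then $m$ would be a leader, contradicting $\pi_t(m)<1/M$.

So the conditional probability of $\mathcal E$, given the history up to time $s$, is at most $1-p_0$ for every $s\ge t_0$. By Lévy's zero-one law, $\mathbb P(\mathcal E)=0$. This proves parts 1 and 2.

### D.3 Near-optimality

Let $A^V_m$ and $A^L_m$ be the derivatives of $V$ and $V_L$ in the direction $e_m-\pi$. The expected reward at step $j$ depends on $j+1$ independent controller draws. Its directional derivative is therefore bounded by $2(j+1)$, and is $2(j+1)^2$-Lipschitz in $\ell_1$. Consequently $|A_m^V-A_m^L|\le C_\gamma L\gamma^L$, and $A_m^L$ is bounded and Lipschitz with constant $C_\gamma$.

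By the chain rule,
$$A_m(\pi)=\mathbb E\left[\frac{e^{\alpha v(m)}}{\sum_j\pi(j)e^{\alpha v(j)}}\,A^L_m(\pi^{\alpha v})\right].$$
The fraction lies in $[e^{-2\alpha},e^{2\alpha}]$. Thus $|A_m-A_m^V|\le C_\gamma(\alpha+L\gamma^L)$.

The policy gradient and value difference formulas (see [1]) state that
$$A_m^V(\pi)=\frac1{1-\gamma}\sum_sd_\mu^\pi(s)\tilde A^\pi(s,m),$$
$$V(\pi^*)-V(\pi)=\frac1{1-\gamma}\sum_sd_\mu^{\pi^*}(s)\sum_m\pi^*(m)\tilde A^\pi(s,m).$$
The inner sums are nonnegative by assumption, and $d^\pi_\mu\ge(1-\gamma)\mu$. Hence
$$V(\pi^*)-V(\pi)\le\frac{\|d_\mu^{\pi^*}/\mu\|_\infty}{1-\gamma}\max_mA_m^V(\pi).$$
Taking $\pi=\pi_\infty$ proves part 3. ∎

## Appendix E. Proofs for Two Controllers

### E.1 Scale functions

Let $\varphi(x,\lambda)=\mathbb E_x\int_0^\zeta e^{\lambda s}ds$. Then $\varphi(x,0)=2p(1-p)w'(p)=O(e^{-|x|})$. By (P2),
$$\partial_\lambda\varphi\ge\tfrac12\min\{\mathbb E\zeta_+^2,\mathbb E\zeta_-^2\}\ge\kappa^2 .$$
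So $\lambda(x)$ exists, is unique, has the sign of $x-x^\circ$, and is $O(e^{-|x|})$. By (P3) it is Lipschitz in $p$. Hence $|\lambda(x')-\lambda(x)|\le Ce^{-|x|}|x'-x|$ whenever $|x'-x|\le2B$.

For small $\epsilon>0$, define
$$U_\pm(x)=\int_{x^\circ}^x\big(\lambda(y)\pm\epsilon e^{-|y|}\big)\,dy .$$
Take $\epsilon_1>0$ small relative to $\epsilon$, and take $T$ large. Put $\eta=\eta_T$ and $T_0=\lceil T^{1-\epsilon_1}\rceil$. For $t\in[T_0,T]$ we have $1\le\eta_t/\eta\le1+2\epsilon_1$. Also $e^{h/\eta}=T^{h/\beta+o(1)}$ for fixed $h$.

For $|s|\le2B$,
$$\frac{U_\pm(x+\eta_ts)-U_\pm(x)}\eta=s\big(\lambda(x)\pm\epsilon e^{-|x|}\big)+O\big((\epsilon_1+\eta_t)e^{-|x|}\big).$$
The bound on $\partial_\lambda\varphi$ therefore gives
$$\pm\,\mathbb E_x\int_0^\zeta\exp\Big(\frac{U_\pm(x+\eta_ts)-U_\pm(x)}\eta\Big)ds\ \ge\ \tfrac12\kappa^2\epsilon e^{-|x|}. \tag{11}$$
If $f'=e^{U_\pm/\eta}$, the drift of $f$ is $\eta_tf'(x)$ times the expectation in (11). From now on, constants may depend on the small parameters.

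### E.2 Proof of Theorem 5.5

Call a subset of $\mathbb R$ *negligible* if the fraction of rounds that $x_t$ spends in it tends to zero almost surely. By the dyadic argument of Appendix B, it suffices that the expected number of visits during $[T_0,T]$ be $O(T^{1-c})$.

**Step 1. Compact sets not containing $x^\circ$ are negligible.**

The function $w\circ\operatorname{softmax}$ is bounded and has bounded Hessian. By Taylor's theorem, $\sum_{t\le T}\eta_t|b(\pi_t)|^2$ is at most $C+C\sum_{t\le T}\eta_t^2$ plus a martingale with bounded increments. This is $o(T/\log T)$ almost surely. Hence $\frac1T\sum_{t\le T}|b(\pi_t)|^2\to0$. On the sets in question, $|b|$ is bounded below.

**Step 2. If $\beta>2H_1$, a neighborhood of $x^\circ$ is negligible.**

Choose $\delta>0$ with $U_+\le H_1$ on $[x^\circ-\delta,x^\circ]$. Let $f'=e^{U_+/\eta}$ and $f(x^\circ-\delta)=0$. On $[x^\circ-\delta,\infty)$ we have $-2\epsilon\le U_+\le H_1+2\epsilon$.

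By (11) and Jensen's inequality, $\max(f,0)$ has nonnegative drift everywhere. Its drift is at least $c\eta e^{-2\epsilon/\eta}$ on $[x^\circ-\delta,x^\circ+\delta]$. By (2), its expectation at time $T+1$ is at most $Ce^{(H_1+2\epsilon)/\eta}\sqrt T$. The expected number of visits to this interval is thus at most
$$T^{1/2+(H_1+4\epsilon)/\beta+o(1)} .$$
For small $\epsilon$, the exponent is less than one.

**Step 3. If $\beta<2H_1$ or $H_2<H_1$, some half-line $[X,\infty)$ is negligible.**

Put $h=U_-(\infty)\ge H_1-2\epsilon$. Given $\epsilon_2>0$, choose $X\ge x^\circ+1$ with $|U_--h|\le\epsilon_2$ on $[X,\infty)$. Let $\ell=T^{1/2+\epsilon_1/4}$, and define $f$ by
$$f(x^\circ)=0,\qquad f'(x)=\exp\big(U_-(x)/\eta-(x-x^\circ)_+/\ell\big).$$

In the drift of $f$, the new term multiplies the integrand in (11) by a factor that is at most $1$ for $s>0$ and at least $1$ for $s<0$. This can only decrease the oriented integral. For $x\ge x^\circ+1$ the factor is $e^{-\eta_ts/\ell}$, and by (P2) the expected decrease is at least $c\eta_t/\ell$. So the drift of $f$ is nonpositive everywhere, and on $[X,\ell]$ it is at most
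$$-c\eta^2\ell^{-1}e^{(h-\epsilon_2)/\eta}.$$
By (2), the expectation of $\max(f,0)$ at time $T_0$ is at most
$$Ce^{H_1/\eta}+Ce^{(h+\epsilon_2)/\eta}\sqrt{T_0}.$$

We now sum the drifts over $[T_0,T]$. Each case contributes one further term $Z$.

- Suppose $H_2<H_1$. We have $U_-\le H_2+2\epsilon$ to the left of $x^\circ$. So $\mathbb Ef(x_{T+1})\ge-Z$, with $Z=Ce^{(H_2+2\epsilon)/\eta}\sqrt T$.
- Suppose $\beta<2H_1$. Use $\max(f,0)$ in place of $f$. Its drift equals that of $f$ for $x\ge x^\circ+2B\eta_t$. Elsewhere it is at most $f(x^\circ+4B\eta_t)\le C$. These rounds contribute at most $Z=CT$.

In both cases $ZT^{-H_1/\beta}\le T^{1/2-\omega}$, for some $\omega>0$ that does not depend on the small parameters. The expected number of visits to $[X,\ell]$ is therefore at most
$$T^{1/2+\epsilon_1/4+o(1)}\Big[T^{(2\epsilon+\epsilon_2)/\beta}+T^{(1-\epsilon_1)/2+2\epsilon_2/\beta}+T^{1/2-\omega+(2\epsilon+\epsilon_2)/\beta}\Big].$$
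Choosing $\epsilon$, then $\epsilon_1$, then $\epsilon_2$ sufficiently small makes this $O(T^{1-c})$. By (2), the expected number of visits to $(\ell,\infty)$ is at most $CT^2/\ell^2=CT^{1-\epsilon_1/2}$.

**Conclusion.** Steps 2 and 3 also hold with the controllers exchanged. If $\beta<\beta^*$, Steps 1 and 3 show that the complement of every neighborhood of $x^\circ$ is negligible. If $\beta>\beta^*$, Steps 1 and 2 show that every compact set is negligible. When the barriers differ, Step 3 also removes the half-line with the larger barrier. ∎

### E.3 The example of Section 2

Let $\Lambda(p)$ be the second moment of $\hat V$ under the unperturbed mixture $p$. It is bounded below by Assumption 1. As $\alpha\to0$, we have $w\to V_L$ in $C^2[0,1]$. Also, uniformly in $p$,
$$|\zeta|=O(1/\alpha),\qquad\mathbb E\zeta^2=\frac{4\Lambda(p)}{n\alpha^2}(1+o(1)).$$
For $|\lambda|\le\alpha^{3/2}$, it follows that $\partial_\lambda\varphi=(\frac12+o(1))\mathbb E\zeta^2$. Solving $\varphi=0$ gives
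$$\lambda(x)=-(1+o(1))\,n\alpha^2\,\frac{p(1-p)w'(p)}{\Lambda(p)} .$$
Since $dp=p(1-p)\,dx$, this yields the formula in Note 3.

In the example, $V_L=V$ is a strictly concave quadratic with an interior maximum. So $w$ is unimodal for small $\alpha$. At $\nu=0$, the function $V$ is symmetric about $\frac12$, and
$$\Lambda(p)=\gamma^2\left[2p(1-p)+\tfrac14p^2+\tfrac5{16}(1-p)^2\right].$$
Thus $\Lambda(p)>\Lambda(1-p)$ for $p<\frac12$, which gives
$$\int_0^{1/2}\frac{|V'|}{\Lambda}\,dp<\int_{1/2}^1\frac{|V'|}{\Lambda}\,dp .$$
By continuity, $H_2<H_1$ for all sufficiently small $\nu>0$ and $\alpha>0$. Theorem 5.5 now gives the behavior described in Section 2, with $\beta^*=2H_2$. ∎
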